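# Robust stabilization of two-vertex systems can force an overshoot of $2^{2^{n^{2-o(1)}}}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The counter-example guided inductive synthesis (CEGIS) scheme of Masti, Fabiani, Gnecco and Bemporad searches for a quadratic control Lyapunov function whose condition number is at most a user-chosen ratio $\eta/\varepsilon$. We study how large this ratio must be. We construct discrete-time systems with $n$ states, two vertex matrices with entries in a fixed finite set, and the known input matrix $[I\ \,0]^\top$. A linear feedback halves an ellipsoidal norm at every step. Nevertheless, under time-varying uncertainty every causal controller overshoots by $2^{2^{\Omega(n^2/\log n)}}$, and the scheme fails for all smaller ratios. A ratio of $2^{2^{O(n^2)}}$ always suffices for such systems. With $N\ge n^3$ vertices, small rational entries, the same contraction rate and any number of inputs, we show that the double logarithm of the worst overshoot is $\Theta(n^2\log N)$.

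## I. Introduction

Quadratic stabilization of a polytopic system by linear state feedback is a linear matrix inequality (LMI) problem [2]. The CEGIS scheme of [1] solves it by alternating between a learner, which imposes the LMI on a few plants, and a verifier, which looks for a plant that violates it. Finite termination is obtained by confining the spectrum of the inverse Lyapunov matrix to an interval $[\varepsilon,\eta]$. The scheme may therefore reject a stabilizable system, in which case [1] suggests restarting with a wider interval. This leaves open how wide the interval must become, and whether a richer class of Lyapunov functions or controllers would remove the difficulty.

Obstructions exponential in the state dimension $n$ are known for learning to stabilize [3], [4], and Lyapunov functions of switched systems may need arbitrarily high degree [5]. Doubly exponential numbers appear in Khachiyan's semidefinite program and in the hierarchies studied by Pataki and Touzov [6]. There, the number of successive squarings is at most the order of the LMI, which is $O(n)$ for two vertices. In the other direction, for $m$ inputs and $N$ vertices with small rational entries, the general estimate of Porkolab and Khachiyan [7] only bounds the necessary $\log\log(\eta/\varepsilon)$ by $O(n(n+m)\log(nN))$.

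We show that a nearly quadratic exponent does occur, even when the closed loop can be made to contract by a factor $1/2$ per step. The obstruction lies in the trajectories themselves. It therefore also applies to nonlinear and dynamic feedback, which can be more powerful for robust stabilization [8]. Our contributions concern systems with small rational entries that admit this contraction rate:

- With two vertices, a known input matrix and fewer than $n$ inputs, the overshoot of every causal controller can be $2^{2^{\Omega(n^2/\log n)}}$. The top exponent is optimal up to the factor $\log n$.
- With $N\ge n^3$ vertices and any number of inputs, both the worst overshoot and the ratio needed by the scheme are $2^{2^{\Theta(n^2\log N)}}$.
- With one input and a controllable vertex, a singly exponential ratio suffices.

The main step is a system that forces any controller to multiply by the solution $T$ of a matrix equation. We then store one squaring in each of many *entries* of $T$, although the equation has a fixed number of terms.

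Several ingredients have precedents. Repeated squaring is Khachiyan's device. The exponent $n^2/\log n$ was found by Pierre [9] for the shortest word in the intersection of a fixed context-free language with the language of an $n$-state automaton, and that result suggested our construction. Isolating many scalar products inside one matrix product is in the spirit of Strassen [10]. We also use perfect shuffles [11] and the standard device of appending the input to the state [12].

After the definitions in §II, we prove the lower bounds in §III and the upper bounds in §IV. Small instances are given in §V.

## II. Problem definition and preliminaries

Consider the system
$$x(k+1)=A(k)x(k)+B(k)u(k),\qquad (A(k),B(k))\in\Omega, \tag{1}$$
with $x\in\mathbb R^n$, $n\geq2$, and $u\in\mathbb R^m$. The matrices may vary arbitrarily with $k$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $|x|_P=(x^\top Px)^{1/2}$. Logarithms are in base 2.

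**Standing Assumption 1.** $\Omega=\mathrm{conv}\{(A_j,B_j)\}_{j=1}^N$, with rational $A_j,B_j$. □

The *height* of these data is the least positive integer $H$ such that all entries lie in $H^{-1}\mathbb Z\cap[-H,H]$. We say that $\Omega$ *admits rate* $\gamma$ if some $P\succ0$ and $K$ satisfy $|(A_j+B_jK)x|_P\le\gamma|x|_P$ for all $j$ and $x$.

A *causal controller* is any deterministic rule that computes $u(k)$ from $x(0),\dots,x(k)$ and from the inputs and matrices used before time $k$. It may depend on $\Omega$. The *unavoidable overshoot* is
$$\Gamma(\Omega)=\inf_{\text{causal controllers}}\ \sup\ \|x(k)\|,$$
where the supremum is over $k\ge0$, unit initial states and sequences in $\Omega$.

Algorithm 1 of [1], called *the scheme* below, takes $\eta\ge\varepsilon>0$ and a compact convex set $\mathcal W$. Its learner looks for $(X,W)$ with
$$\Pi_{A,B}(X,W):=\begin{bmatrix}X&(AX+BW)^\top\\ AX+BW&X\end{bmatrix}\succeq\varepsilon I,\qquad X\preceq\eta I,\qquad W\in\mathcal W, \tag{2}$$
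for all sampled pairs $(A,B)$, and declares infeasibility if there is no solution. Its verifier sets $P=X^{-1}$ and $K=WX^{-1}$. It accepts if $(A+BK)^\top P(A+BK)\preceq P$ on $\Omega$, and otherwise adds a violating pair to the sample. In exact arithmetic the scheme stops after finitely many iterations [1, Thm. 2].

**Lemma 1.** *If $\eta/\varepsilon<\Gamma(\Omega)^2$, the scheme declares infeasibility. If some $(X,W)$ satisfies (2) at all vertices of $\Omega$, the scheme returns a control Lyapunov function.* □

*Proof.* An accepted candidate satisfies $\varepsilon I\preceq X\preceq\eta I$. Along its closed loop,
$$\|x(k)\|^2\le\eta|x(k)|_P^2\le\eta|x(0)|_P^2\le(\eta/\varepsilon)\|x(0)\|^2,$$
which gives the first claim. For the second, $\Pi_{A,B}$ is affine in $(A,B)$, so the learner's problem is feasible for every sample. ∎

## III. Unavoidable overshoot through matrix equations

### A. From an equation to an uncertain system

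A *partial permutation matrix* is a $0/1$ matrix with at most one $1$ in each row and column. We consider equations in $T\in\mathbb R^{d\times d}$ of the form
$$T=f(T):=\sum_{a=1}^r M_{a,\ell_a}\,T\,M_{a,\ell_a-1}\cdots T\,M_{a,0}. \tag{3}$$
Each $M_{a,l}$ is $\mu$ times a partial permutation matrix, where $1/\mu\ge16r$ is an integer. The $a$-th term contains $\ell_a\ge0$ factors $T$, and we put $\nu=\sum_a\ell_a$.

The iterates $0,f(0),f(f(0)),\dots$ are entrywise nondecreasing. By induction, their induced $1$- and $\infty$-norms are at most $r\mu\le1/16$. They therefore converge to a nonnegative solution of (3), which we call the *least solution*. Its row and column sums are at most $1/16$, and hence so is $\|T\|$.

Let $g=(0,\dots,0,1)^\top\in\mathbb R^d$, and let $S$ be the shift $S\rho=(\rho_2,\dots,\rho_d,0)^\top$. We associate with (3) a system with state $x=(p,q)\in\mathbb R^d\times\mathbb R^d$. Its input consists of a scalar $v$ and of vectors $w_{a,l}\in\mathbb R^d$ for $1\le l\le\ell_a$. Put
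$$w_{a,0}:=p,\qquad \rho:=q-\sum_{a=1}^r M_{a,\ell_a}w_{a,\ell_a}.$$
The polytope is generated by the following $\nu+2$ linear maps:
$$x^+=(M_{a,l-1}w_{a,l-1},\ w_{a,l}),\qquad 1\le a\le r,\ \ 1\le l\le\ell_a, \tag{4a}$$
$$x^+=(0,\ 16S\rho), \tag{4b}$$
$$x^+=(vg,\ 16\rho_1g). \tag{4c}$$
Their entries are integer multiples of $\mu$ of magnitude at most 16, so the height is at most $1/\mu$.

The matrix $T$ does not appear in (4). The inputs $w_{a,l}$ act as claimed intermediate results in the evaluation of $f(T)p$, and the uncertainty may use (4a) to test any one claim.

**Lemma 2.** *Suppose that the least solution of (3) satisfies $Tg=\tau g$ with $\tau>0$. Then system (4) admits rate $\mu$, and its unavoidable overshoot is at least $8/\tau$.* □

*Proof.* Call $e=q-Tp$ the *error* of the state $(p,q)$.

*i) The controller.* Define $\bar w_{a,0}=p$ and $\bar w_{a,l}=TM_{a,l-1}\bar w_{a,l-1}$. Use the linear feedback $w=\bar w$, $v=16e_1/\tau$. Then $\rho=q-f(T)p=e$. In the coordinates $(p,e)$, the successors in (4) are
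$$(M_{a,l-1}\bar w_{a,l-1},\,0),\qquad(0,\,16Se),\qquad(16e_1g/\tau,\,0).$$
Consider the positive definite form
$$V=\|p\|^2+\sum_{i=1}^d\omega_i^2e_i^2,\qquad\omega_i=\frac1\tau\Big(\frac{16}{\mu}\Big)^i.$$
Its values at the three successors are at most $\mu^2\|p\|^2$, $\mu^2\sum_{i\ge2}\omega_i^2e_i^2$ and $\mu^2\omega_1^2e_1^2$, respectively. Each is at most $\mu^2V$.

*ii) The uncertainty.* Fix any state and any input. Let $\bar e$ be the largest norm of the error among the $\nu+2$ successors. From (4a),
$$\|w_{a,l}-TM_{a,l-1}w_{a,l-1}\|\le\bar e.$$
Since $\|TM_{a,l-1}\|\le1/2$, induction on $l$ gives $\|w_{a,l}-\bar w_{a,l}\|\le2\bar e$. Hence $\|e-\rho\|\le2r\mu\bar e\le\bar e/8$.

From (4b) we get $\|S\rho\|\le\bar e/16$, and from (4c) we get $|16\rho_1-\tau v|\le\bar e$. As $\|\rho\|\le\|S\rho\|+|\rho_1|$, it follows that
$$\|e\|\le\frac{\bar e}{4}+\frac{\tau|v|}{16}. \tag{5}$$

Start from $x(0)=(0,g)$, whose error has norm 1. If the controller ever chooses $|v|\ge8/\tau$, select (4c). The next state then has norm at least $8/\tau$.

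Until that happens, select a successor with the largest error. By (5), the conditions $\|e\|\ge1$ and $|v|<8/\tau$ imply $\bar e\ge2\|e\|$. So if the controller always keeps $|v|<8/\tau$, the error doubles at every step and the state is unbounded. ∎

### B. Systems with many vertices

When many vertices are available, each entry of $T$ can have its own term in (3).

**Theorem 1.** *Let $n\ge6$ and $N\ge2n^2$, and put $h=\lfloor n/2\rfloor-1$ and $\kappa=\lfloor N/n^2\rfloor$. There is a system with $n$ states, at most $N$ vertices, at most $nN$ inputs and height at most $4n^2$ that admits rate $1/2$ and satisfies*
$$\log\Gamma(\Omega)\ge\kappa^{\,h^2-1}.\qquad\square$$

*Proof.* Let $T=\mathrm{diag}(Z,\tau)$, with $Z$ of order $h$ and $\tau$ a scalar. List the entries of $Z$ in any order as $z_0,\dots,z_{h^2-1}$, and impose
$$z_0=\mu,\qquad z_{l+1}=\mu^{\kappa+1}z_l^\kappa,\qquad\tau=\mu^2z_{h^2-1}. \tag{6}$$
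Each assignment is one term of (3). Indeed, if $E_{ij}$ denotes a matrix unit, then
$$E_{i'i}\,T\,E_{ji}\,T\cdots E_{ji}\,T\,E_{jj'}=T[i,j]^\kappa E_{i'j'}$$
when the left side has $\kappa$ factors $T$.

There are $r=h^2+1\le n^2/4$ terms, so we may take $\mu=1/(4n^2)$. Moreover, $\nu+2=(h^2-1)\kappa+3\le N$. By (6), $\tau>0$ and $\log(1/\tau)\ge\kappa^{h^2-1}$. Lemma 2 gives the required system, with $2h+2$ states and $\nu(h+1)+1\le nN$ inputs. If $n$ is odd, append a state whose successor is always zero. ∎

### C. An equation of fixed length

To reach two vertices, we need a number of terms that does not grow with $d$. All squarings must then share a bounded number of matrix products.

**Lemma 3.** *Let $b\ge2$ be an integer, and put $D=2^b$, $h=D/2$ and $G=\lceil\sqrt{b+1}\rceil$. There is an equation (3) with $r=42$, $\nu=43$, $\mu=2^{-12}$ and $d\le6GD$ whose least solution satisfies $Tg=\tau g$, where*
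$$0<\tau\le2^{-2^{h^2}}.\qquad\square$$

*Proof.* We first build the equation and then estimate its solution.

*i) The equation.* The unknown is block diagonal:
$$T=\mathrm{diag}(Z,\Phi,\Psi,U_0^\Phi,U_1^\Phi,U_0^\Psi,U_1^\Psi,\tau).$$
The blocks $Z,\Phi,\Psi$ have rows and columns indexed by $0,\dots,D-1$. Each of the four $U$-blocks has rows $(t_1,I)$ and columns $(t_2,J)$, with $0\le t_1,t_2<G$ and $0\le I,J<D$. We say that such a cell has *stage* $t=Gt_1+t_2$ and *registers* $(I,J)$. Thus $d=3D+4GD+1\le6GD$.

A *move* from one block to another is specified by a partial injection $\varphi$ of row indices and a partial injection $\psi$ of column indices. It adds $\mu^2$ times the entry in cell $(i,j)$ of the first block to cell $(\varphi(i),\psi(j))$ of the second, wherever both maps are defined. A move is a single term $(\mu L)T(\mu R)$ of (3). The equation consists of the following terms.

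1. *Seed (1 term).* Add $\mu$ to $Z[0,0]$.

2. *Loading (2 moves).* Send $Z[i,j]$ to the cell with stage 0 and registers $(i,j)$ in $U_0^\Phi$, and likewise in $U_0^\Psi$.

3. *Subtraction (32 moves).* For $\alpha,\beta,c\in\{0,1\}$, write $\alpha-\beta-c=\sigma-2c'$ with $\sigma,c'\in\{0,1\}$. Take the cells of $U_c^\Phi$ with stage $t<G^2-1$ and $(I,J)\equiv(\alpha,\beta)\pmod 2$. Send them to stage $t+1$ of $U_{c'}^\Phi$, with new registers
$$(\lfloor I/2\rfloor+h\alpha,\ \lfloor J/2\rfloor+h\sigma).$$
Do the same from $U_c^\Psi$ to $U_{c'}^\Psi$, with new registers
$$(\lfloor I/2\rfloor+h\sigma,\ \lfloor J/2\rfloor+h\beta).$$
Each of these 16 rules takes two moves. One covers $t_2<G-1$, where only $t_2$ is incremented. The other covers $t_2=G-1$, where $t_1$ is incremented and $t_2$ is reset. Within a move the bits $\alpha,\beta,\sigma$ are fixed, so rows and columns are mapped separately and injectively.

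4. *Unloading (4 moves).* For $c=0,1$, send the cell of $U_c^\Phi$ with stage $b$ and registers $(I,J)$ to $\Phi[I,J]$. Do likewise for $\Psi$.

5. *Product (2 terms).* Order $\{0,\dots,h-1\}^2$ lexicographically. For each $(i,j)$ in this set except the last, add $\mu^3(\Phi\Psi)[i,j]$ to the entry of $Z$ at the next position. This takes two terms of the form $(\mu L)T(\mu C)T(\mu R)$, where $C$ identifies the columns of $\Phi$ with the rows of $\Psi$. One handles $(i,j)\mapsto(i,j+1)$, and the other handles $(i,h-1)\mapsto(i+1,0)$.

6. *Output (1 move).* Send $Z[h-1,h-1]$ to $\tau$.

In total $r=42$ and $\nu=43$, and $16r\le1/\mu$. Every term writes into a diagonal block. The least solution therefore has the stated block form, and $Tg=\tau g$.

*ii) The solution.* Rule 3 is binary subtraction with borrow $c$. At stage $t<b$ it reads bit $t$ of $i$ and of $j$, and it produces bit $t$ of $i-j$ modulo $D$. The bit inserted at the top of a register at stage $t$ has reached position $t$ by stage $b$. Hence, with indices modulo $D$,
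$$\Phi[i,\,i-j]=\Psi[i-j,\,j]=\mu^{2b+4}Z[i,j].$$
It follows that $(\Phi\Psi)[i,j]$ is $\mu^{4b+8}$ times the sum of $Z[i,j']Z[i',j]$ over $i'+j'\equiv i+j\pmod D$.

Only rules 1 and 5 write into $Z$, so $Z$ vanishes outside $\{0,\dots,h-1\}^2$. On that set the congruence is an equality. Write $z_l=Z[i,j]$ for $l=hi+j$, and put $\lambda=\mu^{4b+11}$. Then $z_0=\mu$ and
$$z_{l+1}=\lambda\sum_{i'+j'=i+j}Z[i,j']\,Z[i',j],\qquad 0\le l\le h^2-2. \tag{7}$$
The summand with $(i',j')=(i,j)$ is $z_l^2$. In particular, every $z_l$ is positive.

Every other summand has $i'>i$ or $j'>j$, so one of its factors comes later than $z_l$ in the order. Let $\zeta_l=\max_{l'\ge l}z_{l'}$. Bound the later factor by $\zeta_{l+1}$, and sum the other factor along row $i$ or column $j$. These sums are at most $1/16$ each, so
$$z_{l+1}\le\lambda(\zeta_l^2+\zeta_{l+1}/8).$$
The right side is nonincreasing in $l$, so it also bounds $\zeta_{l+1}$. Since $\lambda\le1/2$, we obtain $\zeta_{l+1}\le\zeta_l^2$. Finally $\zeta_0\le1/16$, whence
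$$0<\tau=\mu^2z_{h^2-1}\le16^{-2^{h^2-1}}\le2^{-2^{h^2}}.\qquad∎$$

### D. Systems with two vertices

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ such that, for every $n\ge n_0$, some system*
$$x(k+1)=\big((1-\theta(k))A_1+\theta(k)A_2\big)x(k)+\begin{bmatrix}I_m\\0\end{bmatrix}u(k),\qquad\theta(k)\in[0,1],$$
*with $n$ states, $m<n$ inputs and height at most $2^{12}$ admits rate $1/2$ and satisfies*
$$\log\log\Gamma(\Omega)\ge\frac{c\,n^2}{\log n}.$$
*On this system the scheme declares infeasibility whenever $\eta/\varepsilon\le2^{2^{cn^2/\log n}}$, for every $\mathcal W$ and every initial sample.* □

*Proof.* Apply Lemma 2 to the equation of Lemma 3. This gives a system with $2d$ states, $43d+1$ inputs and 45 plants. It admits rate $\mu=2^{-12}$ with some pair $(P,K)$. Repeat plants to obtain a list $(\hat A_j,\hat B_j)$, $j=1,\dots,64$.

*i) Selecting a plant with one parameter.* The new state is $(z,y_0,\dots,y_6)$. Here $z=(z_x,z_u)$ is a state-input pair of the old system, and $y_s$ consists of $2^s$ blocks in $\mathbb R^{2d}$. Write $y_s'$ and $y_s''$ for the two halves of $y_s$, and set
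$$z^+=(y_0,u),\qquad y_6^+=(\hat A_jz_x+\hat B_jz_u)_{j=1}^{64},\qquad y_{s-1}^+=(1-\theta)y_s'+\theta y_s''\quad(1\le s\le6).$$
After a reordering of coordinates, this system has the stated form and height. Its dimension is $299d+1\le n_b:=1800GD$.

*ii) Rate.* Choose $\chi>0$ with $|\hat B_jw|_P\le\mu\chi\|w\|$ for all $j$ and $w$. Define
$$|z|^2=|z_x|_P^2+\chi^2\|z_u-Kz_x\|^2,$$
and let $|y_s|^2$ be the sum of $|\cdot|_P^2$ over the blocks of $y_s$. Then $|\hat A_jz_x+\hat B_jz_u|_P\le\sqrt2\,\mu|z|$. Under the feedback $u=Ky_0$ we therefore have
$$|z^+|=|y_0|,\qquad|y_6^+|\le16\mu|z|=2^{-8}|z|,\qquad|y_{s-1}^+|\le|y_s|.$$
Consequently, the positive definite form $V=\frac14|z|^2+\sum_{s=0}^64^s|y_s|^2$ satisfies $V^+\le V/4$.

*iii) Overshoot.* For binary $\theta$ and arbitrary inputs,
$$y_0(8k+8)=\hat A_jy_0(8k)+\hat B_ju(8k).$$
Any index $j$ can be selected through $\theta(8k+2),\dots,\theta(8k+7)$, after $u(8k)$ has been applied. The inputs at other times do not enter this relation. The strategy in part ii) of the proof of Lemma 2 thus applies unchanged, with all other components of the initial state equal to zero. It gives $\Gamma\ge8/\tau$, so $\log\log\Gamma\ge h^2$.

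*iv) Dimension.* For large $n$, take the largest $b$ with $n_b\le n$, and pad with states whose successor is zero. Since $n_{b+1}\le3n_b$, we have $n<10800\,Gh$. Also $G^2\le3b\le3\log n$. Hence $h^2\ge cn^2/\log n$. The last claim follows from Lemma 1. ∎

**Remark 1.** The factor $\log n$ is the cost of storing the $b$ stages of the subtraction. Pierre's exponent for shortest words [9] is tight, which suggests that removing this factor would require coefficients of both signs. We do not prove this. □

## IV. Computational aspects

### A. Sufficient values of $\eta$ and $\varepsilon$

The upper bounds use a theorem of Jeronimo, Perrucci and Tsigaridas. The form below follows by applying it to a connected component that contains a maximizer.

**Lemma 4** ([13, Thm. 1]). *Let a nonempty compact subset of $\mathbb R^k$, $k\ge2$, be defined by $s$ polynomial equations and weak inequalities. Suppose that the degrees are at most an even integer $\delta$, and that the coefficients are integers of magnitude at most $\Lambda$. If the maximum $t^\star$ of one coordinate over this set is positive, then*
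$$\log(1/t^\star)\le k(2\delta)^k\log\big(16\,\delta^k\max\{\Lambda,2k+2s\}\big).\qquad\square$$

Part (a) of the next theorem is a direct application. In part (b) we first use the decay margin to eliminate the gain, so that the number of inputs does not appear in the exponent.

**Theorem 3.** *Let $\Omega$ have $N$ vertices and height $H$. Let $\eta=1$, and let $\mathcal W$ contain $\{W:\|W\|\le1\}$. For an absolute constant $C$, the scheme returns a control Lyapunov function in each of the following cases:*

*(a) $\Omega$ admits some rate below 1, and $\log(1/\varepsilon)\ge2^{Cn^2N}\log(2H)$.*

*(b) $\Omega$ admits rate $1/2$, and $\log(1/\varepsilon)\ge C(4n^3N)^{n(n+1)/2+3}\log(2H)$.*

*(c) $\Omega$ admits rate $1/2$, $m=1$, some vertex is controllable, and $\log(1/\varepsilon)\ge Cn^3\log(2nH)$.* □

*Proof.* By Lemma 1, it suffices to satisfy (2) at all vertices. Stack the matrices $B_j$ vertically, and keep only a maximal independent set of columns. This does not change the attainable closed loops. We may thus assume that the stacked matrix is injective, so that $m\le nN$.

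*(a)* Take the variables $X=X^\top$, $W$, $t$ and $G_1,\dots,G_N\in\mathbb R^{2n\times2n}$. Impose
$$\Pi_{A_j,B_j}(X,W)=tI+G_jG_j^\top,\qquad\|X\|_F^2+\|W\|_F^2+\sum_j\|G_j\|_F^2+t^2\le1.$$
A rate below 1 makes all $\Pi_{A_j,B_j}$ positive definite for some $(X,W)$. After scaling, this gives a point with $t>0$. There are $O(n^2N)$ variables and constraints, of degree 2. Clearing denominators leaves integer coefficients of size $O(H^2)$. Lemma 4 gives $\log(1/t^\star)\le2^{O(n^2N)}\log(2H)$, and a maximizer satisfies (2) for every $\varepsilon\le t^\star$.

*A reduction for (b) and (c).* For invertible $R$, put $F_j=R^{-1}(A_jR+B_jY)$. Suppose that
$$\|R\|\le1,\qquad\|R^{-1}\|\le Q,\qquad\|Y\|\le Q,\qquad\|F_j\|\le3/4\ \text{ for all } j. \tag{8}$$
Then $X=RR^\top/Q$ and $W=YR^\top/Q$ satisfy (2) with $\varepsilon=1/(4Q^3)$, because
$$\Pi_{A_j,B_j}(X,W)=\frac1Q\begin{bmatrix}R&0\\0&R\end{bmatrix}\begin{bmatrix}I&F_j^\top\\F_j&I\end{bmatrix}\begin{bmatrix}R&0\\0&R\end{bmatrix}^\top.$$
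It remains to obtain (8) with a suitable $Q$.

*(b)* Let $\mathcal N$ be the set of points of $(20n)^{-1}\mathbb Z^n$ in the unit ball. Every unit vector is within $1/20$ of $\mathcal N$. Hence the inequalities
$$a^\top F_jb\le1/2\qquad(a,b\in\mathcal N,\ 1\le j\le N) \tag{9}$$
imply $\|F_j\|\le5/9$.

Let $(P,K)$ attain rate $1/2$. Let $R_0$ be the lower triangular Cholesky factor of $P^{-1}$, scaled so that $\|R_0\|_F\le1$. For $R=R_0$, the inequalities (9) define a polyhedron in $Y$. It contains $KR_0$, and it is bounded by injectivity. It therefore has a vertex, determined by $mn$ independent active constraints.

Multiply these constraints by $800n^2H\det R$. Their coefficients become integer polynomials of degree at most $n$ in the entries of a lower triangular $R$. Cramer's rule expresses their solution as
$$Y=Y_0(R)/\Delta(R),$$
with integer polynomials of degree at most $mn^2$. We choose signs so that $\Delta(R_0)>0$. If $m=0$, take $\Delta=1$.

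Consider the compact set of pairs $(R,t)$, with $R$ lower triangular, defined by
$$\|R\|_F^2\le1,\qquad0\le t\le\Delta\det R,\qquad a^\top\mathrm{adj}(R)\,(\Delta A_jR+B_jY_0)\,b\le\tfrac12\Delta\det R,$$
for all $a,b\in\mathcal N$ and all $j$. It contains a point $(R_0,t)$ with $t>0$. It has $k=n(n+1)/2+1$ variables and at most $N(40n+1)^{2n}+3$ constraints, of degree at most $n+mn^2\le\delta:=2n^3N$.

Clear denominators. Let $\Lambda$ bound the sum of the absolute values of the coefficients in $\Delta$, in $Y_0$, and in each constraint. Expanding the determinants gives
$$\log\Lambda=O\big((mn+1)(n\log n+\log(2NH))\big)=O(n^4N^2\log(2H)).$$
Lemma 4 now yields $\log(\Lambda/t^\star)=O\big((4n^3N)^{k+2}\log(2H)\big)$.

At a maximizer, division by $\Delta\det R>0$ recovers (9) for $Y=Y_0/\Delta$. Moreover $|\det R|\le1$, $|\Delta|\le\Lambda$ and $\|Y_0\|\le\Lambda$. It follows that $|\Delta|\ge t^\star$ and $|\det R|\ge t^\star/\Lambda$. Since $\|R\|\le1$, we also have $\|R^{-1}\|\le1/|\det R|$. Thus (8) holds with $Q=\Lambda/t^\star$.

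*(c)* Let $(P,K)$ attain rate $1/2$, and let $(A_1,B_1)$ be controllable, with controllability matrix $\mathcal C$. The characteristic polynomial $\pi$ of $A_1+B_1K$ has its roots in the unit disc. Its coefficients therefore have absolute sum at most $2^n$.

By Ackermann's formula, $-K$ is the last row of $\mathcal C^{-1}\pi(A_1)$. The matrix $H^n\mathcal C$ is nonsingular, with integer entries of size $(2nH)^{O(n)}$. Hence
$$\alpha:=\max\{1,\|K\|,\max_j\|A_j+B_jK\|\}\le(2nH)^{O(n^2)}.$$

Scale $P$ and choose an orthonormal basis so that $P^{-1}=\mathrm{diag}(\sigma_i^2)$, with $1=\sigma_1\ge\dots\ge\sigma_n>0$. Put $L=4n\alpha$. Define $\sigma_1'=1$ and $\sigma_i'/\sigma_{i+1}'=\min\{\sigma_i/\sigma_{i+1},L\}$. The numbers $s_i=\ln(\sigma_i'/\sigma_i)$ are nondecreasing.

Fix $j$. Let $F$ and $F'$ denote $R^{-1}(A_j+B_jK)R$ for $R=\mathrm{diag}(\sigma_i)$ and $R=\mathrm{diag}(\sigma_i')$, respectively. Then $\|F\|\le1/2$ and $F'_{il}=F_{il}\exp(s_l-s_i)$. Put $F''_{il}=F_{il}\exp(-|s_l-s_i|)$. The matrix $[\exp(-|s_l-s_i|)]$ is positive semidefinite with unit diagonal. Schur's inequality for entrywise products [14, §5.5] therefore gives $\|F''\|\le\|F\|$.

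The entries of $F'$ and $F''$ differ only if $s_l>s_i$. In that case some ratio between $i$ and $l$ was truncated, so $\sigma'_l/\sigma'_i\le1/L$ and
$$|F'_{il}-F''_{il}|\le|F'_{il}|\le\alpha/L.$$
Hence $\|F'\|\le1/2+n\alpha/L=3/4$. So (8) holds with $R=\mathrm{diag}(\sigma_i')$, $Y=KR$ and $Q=L^n$. ∎

### B. The worst case and the cost of restarting

Consider all systems with $n$ states, at most $N$ vertices, any number of inputs and height at most $4n^2$ that admit rate $1/2$. Let $\Gamma^\star(n,N)$ be the supremum of $\Gamma$ over this class.

**Corollary 1.** *There are absolute constants $c,C>0$ such that, for all sufficiently large $n$,*
$$\frac{cn^2}{\log n}\le\log\log\Gamma^\star(n,2)\le Cn^2,$$
$$cn^2\log N\le\log\log\Gamma^\star(n,N)\le Cn^2\log N\qquad(N\ge n^3).$$
*If $n\to\infty$ and $\log N/\log n\to\infty$, the constants in the second line can be taken as $\frac14-o(1)$ and $\frac12+o(1)$. The same bounds hold for the infimum of the ratios $\eta/\varepsilon$ that guarantee success of the scheme on the whole class, with $\eta=1$ and $\mathcal W$ the unit ball.* □

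*Proof.* By Lemma 1, a successful ratio is at least $\Gamma^2$. Theorems 1 and 2 therefore bound both quantities from below, and Theorem 3(a),(b) bounds both from above. For $N\ge n^3$, use $\lfloor N/n^2\rfloor\ge\lfloor N^{1/3}\rfloor$ and $4n^3N\le4N^2$. In the stated limit, both $\log\lfloor N/n^2\rfloor$ and $\log(4n^3N)$ equal $(1+o(1))\log N$. ∎

**Remark 2.** Suppose that the scheme is run on the system of Theorem 2, starting from a fixed ratio. If $\eta/\varepsilon$ is multiplied by a constant after each failure, $2^{\Omega(n^2/\log n)}$ restarts are needed. Even squaring it each time takes $\Omega(n^2/\log n)$ restarts. Other Lyapunov templates are equally ill conditioned, since every robustly invariant set that contains the unit ball has radius at least $\Gamma$. □

## V. Numerical examples

The constants in Theorem 2 are large and have not been optimized, but the family (6) shows the effect in low dimension. Take $\kappa=2$ and $\mu=10^{-3}$, which is allowed for $h\le7$. System (4) then admits rate $10^{-3}$, and all its entries lie in $\{0,\,1,\,16,\,0.001,\,-0.016\}$.

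Solving (6) gives $z_l=\mu^{2^{l+2}-3}$ and $\tau=\mu^{2^{h^2+1}-1}$. The following bounds come from Lemma 2 and involve no simulation.

| $h$ | states | plants | inputs | unavoidable overshoot exceeds |
|---|---|---|---|---|
| 2 | 6 | 9 | 22 | $10^{93}$ |
| 3 | 8 | 19 | 69 | $10^{3069}$ |
| 4 | 10 | 33 | 156 | $10^{393213}$ |
| 5 | 12 | 51 | 295 | $10^{201326589}$ |

The ratio of two positive finite double-precision numbers is below $10^{632}$. The scheme therefore rejects the eight-state system for all values of $\eta$ and $\varepsilon$ in that format, even if both of its subproblems are solved exactly. The two examples in [1] have a single input, and Theorem 3(c) is consistent with the easy tuning reported there.

## VI. Conclusion

One scalar time-varying parameter can force an overshoot of $2^{2^{n^{2-o(1)}}}$ on a system that has bounded rational data and admits a quadratic control Lyapunov function with rate $1/2$. No change of learner, verifier or controller class removes this obstruction. For $N\ge n^3$ vertices and any number of inputs, the order $n^2\log N$ of the top exponent is exact. It remains open whether the factor $\log n$ is necessary for two vertices, what the leading constant is for very many vertices, and what happens with a fixed number $m\ge2$ of inputs.
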